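# Confident Transformers Are Turing Complete with Absolute and Relative Positions, but with Neither Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer generates *with confidence* if each token it writes beats all other tokens by a fixed logit margin. Qiao, Yu, Qiu and Gao proved that a fixed softmax transformer cannot confidently compute a function that is sensitive to a few input symbols. An error-correcting code on the input removes this obstruction, so we ask whether confidence itself limits computation. For bounded positional encodings, the answer depends on their type. With any relative encoding, a confident generation either stops within a linear number of steps or becomes periodic forever. With any absolute encoding, even combined with RoPE, infinite confident generations have finitely many possible tails. Neither class is confidently Turing complete under any computable input code. With both types together, a one-layer transformer simulates any Turing machine with a constant margin at every step.

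## 1 Introduction

Proofs that a transformer with chain of thought (CoT) is Turing complete usually rely on something that sharpens as the computation grows, such as hard attention, rescaled attention scores or increasing precision. In a fixed softmax transformer with bounded positional encodings, each of $t$ visible tokens receives attention $O(1/t)$.

Qiao et al. (2026) studied this model. They showed that changing one non-final token moves the logits of a depth-$L$ transformer by $O(\ln^{L-1}t/t)$. They deduced that no *non-tame* Turing machine can be memorized with positive confidence. A machine is non-tame if, for some $\alpha<1$ and infinitely many inputs, changing $O(n^\alpha)$ of the $n$ symbols changes the answer.

Non-tameness depends on how the input is written. Every machine becomes tame when its input is given in a code of constant relative distance, and their theorem then no longer applies.

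**Question 1. If the input may be encoded, can a fixed transformer simulate an arbitrary Turing machine with positive confidence?**

For their model the answer is no, even if RoPE is replaced by any bounded relative encoding. It is also no for absolute encodings (Theorems 4.1 and 4.2, Corollary 4.3).

**Theorem 1.1 (Informal).** *Fix a transformer and a confidence level.*

1. *With a relative encoding, a confident generation from a prompt of length $n$ either stops within $O(n)$ tokens or loops forever with a bounded period.*
2. *With an absolute encoding, with or without RoPE, infinite confident generations have finitely many tails.*
3. *Neither class is confidently Turing complete.*

These results might suggest that averaging over a growing context always leaves a confident transformer with finite memory.

**Question 2. Is bounded softmax attention itself incompatible with confident universal computation?**

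It is not (Theorem 5.1).

**Theorem 1.2 (Informal).** *With one bounded absolute encoding and one bounded relative encoding, a one-layer, four-head transformer simulates any Turing machine on encoded inputs of all lengths, with confidence $1$ at every step.*

The paper makes three contributions.

1. It gives, to our knowledge, the first Turing-complete transformers with a finite vocabulary, bounded attention scores and a margin independent of the input and of time.
2. It shows that neither of the two encodings can be dropped, at any depth or width.
3. It shows that the input code must be exponentially long (Theorem 4.4).

## 2 Related Work

**Turing completeness.** Pérez et al. (2019), Merrill and Sabharwal (2024), and Li and Wang (2025) use hard attention. Jiang et al. (2025) use softmax and a designed relative encoding, but multiply scores by the logarithm of the length and allow step activations. The large-margin simulation of Wei et al. (2022) and the low-precision softmax simulation of Brösamle and Eckstein (2026) use models that depend on a resource bound. Yin and Gao (2026) obtain a fixed softmax model with a fixed acceptance gap by feeding back continuous vectors of growing precision. Our construction uses none of these resources, at the cost of a long prompt and a long CoT.

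**Confidence and long generation.** Hahn (2020) bounded the influence of one token under soft attention. Besides Qiao et al., the closest work is Pasten et al. (2025). They prove that transformers with compact positional encodings are continuous in relative Hamming distance, so confidently predicted infinite sequences are isolated from one another. They also note that any finite separated family of sequences can be predicted. The unshifted case of our Lemma A.2 is their argument. Isolation does not determine which sequences occur or how many. Theorems 4.1 and 4.2 and Corollary 5.2 address these questions. Ahvonen et al. (2026) prove ultimate periodicity for a different, encoder–decoder model that distinguishes finitely many inputs.

**Borrowed tools.** Lemma A.3 is the perceptron argument (Novikoff, 1962). The choice of scale in Appendix B follows the pattern of strong regularity lemmas (Alon et al., 2000). Storing a number as the phase of a maximal-length sequence (Golomb, 1967), and recovering it by sliding correlation, is standard in spread-spectrum communication.

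## 3 Notation, Model, and Basic Assumptions

### 3.1 Autoregressive Transformer

We use the real-valued model of Qiao et al., with an optional absolute encoding. The vocabulary $\Sigma$ is finite, and $\sigma_0\notin\Sigma$ ends generation. The encodings are sequences
$$p_t\in[-1,1]^W,\qquad A_r\in[-1,1]^{W\times W}.$$
The initial state at position $t$ is $h_t^0=v_{x_t}+p_t$, where $v_\sigma$ is the embedding of $\sigma$.

In layer $\ell\le L$, a head gives position $j\le t$ the score $h_t^{\ell-1}M_QA_{t-j}M_K(h_j^{\ell-1})^\top$. It returns the softmax average of the values $h_j^{\ell-1}M_V$. If $u$ is $h_t^{\ell-1}$ plus the sum of the heads, then
$$h_t^\ell=u+\operatorname{ReLU}(uE_1+b)E_2.$$
The logits are affine in $h_t^L$, and generation is greedy.

**Definition 3.1.** A transformer is

- *relative* if $p_t=0$ and $(A_r)$ is arbitrary;
- *absolute* if $(p_t)$ is arbitrary and $A_r=U^r$ for an orthogonal matrix $U$, which covers $U=I$ and RoPE;
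- *mixed* if both sequences are arbitrary.

It is *computable* if an algorithm approximates its weights and encodings to any requested accuracy.

### 3.2 Confident Memorization under an Input Code

A *run* is a nonempty prompt followed by its entire greedy continuation. If the run has finite length $N$, we put $x_{N+1}=\sigma_0$. It is a *$c$-run* if every generated token other than $\sigma_0$ has a logit exceeding all others by more than $c$. This is the confidence of Qiao et al. Two infinite runs have the same *tail* if they agree at all sufficiently large positions. The *answer* of a finite run is the text after the last delimiter $\sigma_T$.

A Turing machine $\mathbb T$ has input alphabet $\Sigma_1$, tape alphabet $\Sigma_2$, one two-way infinite tape, and running time $t_{\mathbb T}(\xi)$ on input $\xi$. Its output is the final tape with blanks removed.

**Definition 3.2.** A *code* is a total computable map $E$ from inputs to prompts. A transformer *confidently memorizes* $\mathbb T$ under $E$ if, for some $c>0$ and every halting input $\xi$, the run from $E(\xi)$ is a finite $c$-run with answer $\mathbb T(\xi)$. A class is *confidently Turing complete* if every Turing machine is confidently memorized by a computable member of the class under some code.

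Allowing all computable codes strengthens the negative results. The code in our positive result does not depend on the transition function.

## 4 Limitations of Confident Transformers

Throughout this section, $c>0$ and the transformer are fixed. The constants $K$ depend only on these.

### 4.1 A Confident Relative Transformer Stops Early or Loops

**Theorem 4.1.** *For a relative transformer there is a constant $K$ such that every $c$-run $x$ from a prompt of length $n$ satisfies one of the following.*

1. *Its length is less than $Kn$.*
2. *It is infinite, and for some $1\le s\le K$ we have $x_{t+s}=x_t$ for all $t\ge Kn$.*

*Proof idea.* An arbitrary sequence $(A_r)$ need not recur, so the period must be found in the text. The attention averages following time $t$ are inner products of one vector, depending on $t$, with fixed test vectors. A perceptron learns them with boundedly many updates. At a suitable scale, long stretches of the run therefore have few descriptions. This gives an approximate period, and confidence makes it exact. Appendix B gives the proof and shows that linear length is attained.

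### 4.2 A Confident Absolute Transformer Has Finitely Many Tails

**Theorem 4.2.** *For an absolute transformer there is a constant $K$ such that the infinite $c$-runs, over all prompts, have at most $K$ tails.*

*Proof idea.* A prefix affects the future through a function in a fixed totally bounded family. Two prefixes with nearby functions and the same last token have the same continuation. See Appendix C.1.

Let $\mathbb D$ be the machine that runs machine $e$ on input $e$ and, if that halts, outputs $1$ when the result is $0$ and $0$ otherwise. No total computable function extends $\mathbb D$.

**Corollary 4.3.** *No computable relative or absolute transformer confidently memorizes $\mathbb D$ under any code. Hence neither class is confidently Turing complete.*

The proof is in Appendix C.2.

### 4.3 The Input Code Must Be Long

**Theorem 4.4.** *For a mixed transformer there is a constant $K$ such that the $c$-runs from prompts of length $n$ have at most $(2n)^K$ distinct continuations. Consequently, any code under which it confidently memorizes the binary identity function maps some input of length $n$ to a prompt of length $2^{\Omega(n)}$.*

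The proof is in Appendix C.3.

## 5 Memorizing Turing Machines with Both Encodings

**Theorem 5.1.** *For each tape alphabet there are computable encodings $(p_t)$ and $(A_r)$, with entries in $\{0,\pm1\}$, and a code $E$ with the following property. For every Turing machine $\mathbb T$ over that alphabet there is a one-layer, four-head transformer with rational weights and these encodings, padded with zeros, such that:*

1. *For every input $\xi$, the run from $E(\xi)$ is a $1$-run.*
2. *The run is finite exactly when $\mathbb T$ halts on $\xi$. Its answer is then $\mathbb T(\xi)$, and its length is $2^{O((|\xi|+t_{\mathbb T}(\xi)+1)^2)}$.*

*In particular, mixed transformers are confidently Turing complete.*

*Proof idea.* A register stores a word as the phase of a pseudorandom sign sequence, spread over a constant fraction of the context. The relative encoding slides a copy of that sequence over the text, so an attention head detects the correct phase with a constant gap. At each detection, the absolute encoding supplies a sign of the updated register. The last token carries this sign until the next detection. Rare detections thus write a dense codeword.

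Each update stretches the sign sequence by a factor larger than the number of possible words, while the context grows only by a constant factor. A register therefore has a limited lifetime. Before it expires, we move its contents, one symbol at a time, through the finite control into a fresh register. The Turing machine advances during these transfers. Appendix D gives the proof.

**Corollary 5.2.** *Some mixed transformer has infinite $1$-runs with infinitely many different tails.*

*Proof.* Apply the construction to a machine that never moves, changes its tape or halts. For two different inputs, the full registers hold different words after every sweep. By (5) and Definition D.1, the runs differ in each of the corresponding blocks. ∎

## 6 Conclusions

Once inputs may be encoded, positive confidence is compatible with universal computation by a fixed softmax transformer. A relative encoding alone forces periodicity, and an absolute encoding alone leaves finitely many tails. Together they support unbounded memory with a constant margin.

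**Limitations.** The encodings in Theorem 5.1 are designed by hand, and the simulation is far from practical. The optimal code length lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$, and we do not determine it. Our constant in Theorem 4.1 is of tower type. Unbounded biases, sliding windows and length-dependent score scaling are outside the model.

## Appendix A. Basic Lemmas

The letter $C$ denotes constants depending only on the transformer. A time is *active* in a run if it is at least the prompt length and at most the run length. Primes refer to a second run.

### A.1 The Attention Field

Attention outputs are convex combinations of values, so all hidden states in all contexts lie in one closed ball $\mathcal B$. Let $\phi_\ell(q,A,h)$ list, over the heads of layer $\ell$, the pairs
$$\bigl(e^{qM_QAM_Kh^\top}hM_V,\ \ e^{qM_QAM_Kh^\top}\bigr).$$
This map is bounded and Lipschitz for $q,h\in\mathcal B$ and $A\in[-1,1]^{W\times W}$. Define the *field* at time $t$ by
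$$G_t(\ell,q)=\frac1t\sum_{j\le t}\phi_\ell(q,A_{t-j},h_j^{\ell-1}),\qquad q\in\mathcal B.$$
Norms of fields are suprema over arguments and coordinates.

The softmax denominators in $G_t$ are bounded below by a positive constant, and $G_t(\ell,\cdot)$ is uniformly Lipschitz. Therefore
$$|h_t^\ell-h_{t'}'^{\,\ell}|\le C\bigl(|h_t^{\ell-1}-h_{t'}'^{\,\ell-1}|+\|G_t(\ell,\cdot)-G'_{t'}(\ell,\cdot)\|\bigr).\tag{1}$$

**Lemma A.1.** *There is $\eta>0$ with the following property. If $t,t'$ are active in $c$-runs $x,x'$, with $h_t^0=h_{t'}'^{\,0}$ and $\|G_t-G'_{t'}\|\le\eta$, then $x_{t+1}=x'_{t'+1}$.*

*Proof.* By (1), corresponding logits differ by at most $C\eta$, which is at most $c/2$ for small $\eta$. If either next token is not $\sigma_0$, it leads by more than $c$ in its own run, so it also leads in the other. Otherwise both tokens are $\sigma_0$. ∎

**Lemma A.2.** *There is $\delta\in(0,1]$ with the following property. Let $s\ge0$, with $s=0$ unless the transformer is relative. Suppose $N$ and $N+s$ are active in $c$-runs $x$ and $x'$ respectively, and*
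$$x_N=x'_{N+s},\qquad s+\#\{j\le N:x_j\ne x'_{j+s}\}\le\delta N.$$
*Then $x_t=x'_{t+s}$ for all $t\ge N$, up to and including any end token.*

*Proof.* Suppose agreement holds from $N$ through an active time $t$. Put $u_j^\ell=|h_j^\ell-h_{j+s}'^{\,\ell}|$. Pairing position $i$ with $i+s$ preserves relative distances, so for $j\le t$,
$$\|G_j(\ell,\cdot)-G'_{j+s}(\ell,\cdot)\|\le C\Bigl(\frac1j\sum_{i\le j}u_i^{\ell-1}+\frac{s}{j+s}\Bigr).\tag{2}$$
We have $\sum_{j\le t}(u_j^0)^2\le C\delta N$ and $\sum_{j\ge1}(s/(j+s))^2\le s\le\delta N$. Hardy's inequality states that
$$\sum_{j\le t}\Bigl(\frac1j\sum_{i\le j}u_i\Bigr)^2\le4\sum_{j\le t}u_j^2.$$
Together with (1) and (2), it gives $\sum_{j\le t}(u_j^\ell)^2\le C\delta N$ for each $\ell\le L$, by induction on $\ell$.

Cauchy–Schwarz in (2) now gives $\|G_t-G'_{t+s}\|\le C\sqrt\delta$. For small $\delta$, Lemma A.1 extends the agreement to $t+1$. ∎

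### A.2 Short Descriptions of the Field

Choose a finite net $Z\subset\mathcal B$. Round $(h_j^0,\dots,h_j^{L-1})$ to $z_j\in Z^L$. Let $\Omega$ be the finite set of triples $\omega$ consisting of a layer $\ell$, a point $q\in Z$ and a coordinate of $\phi_\ell$. Write $\psi_\omega(A,z)$ for that coordinate of $\phi_\ell(q,A,z^{\ell-1})$, and set
$$g_t(\omega)=\frac1t\sum_{j\le t}\psi_\omega(A_{t-j},z_j).$$
By Lipschitz continuity, we can fix $Z$ so fine that
$$\max_\omega|g_t(\omega)-g'_{t'}(\omega)|\le\eta/2\quad\Longrightarrow\quad\|G_t-G'_{t'}\|\le\eta.\tag{3}$$

**Lemma A.3.** *Let $\mathcal V_1\subseteq\mathcal V_2\subseteq\cdots$ be finite sets of Euclidean vectors of norm at most $\beta$. Let $\alpha,\gamma>0$, and let $d\ge(\alpha\beta/\gamma)^2$ be an integer. Every vector $a$ of norm at most $\alpha$ can be assigned vectors $w_1(a),w_2(a),\dots$ such that:*

1. *$|\langle a-w_m(a),b\rangle|\le\gamma$ for all $b\in\mathcal V_m$;*
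2. *the map $w_m$ takes at most $(2|\mathcal V_m|+1)^d$ values;*
3. *$w_{m+1}(a)\ne w_m(a)$ for at most $d$ indices $m$.*

*Proof.* Start with $w=0$. At stage $m$, while some $b\in\pm\mathcal V_m$ satisfies $\langle a-w,b\rangle>\gamma$, add $\gamma b/\beta^2$ to $w$. Let $w_m(a)$ be the vector at the end of the stage.

Each update lowers $\|a-w\|^2$ by at least $\gamma^2/\beta^2$, so there are at most $d$ updates over all stages. All three claims follow. ∎

## Appendix B. Incompleteness of Relative Transformers

### B.1 Proof of Theorem 4.1

Put $\varepsilon=\delta/10$. We will fix an integer $R$ depending only on the transformer and $c$. Let $N\ge n/\varepsilon$ be sufficiently large compared with $R$, and in particular $R\le\varepsilon N$. Suppose the run has length at least $2N$. Let $I$ be the set of integers in $[\varepsilon N,N]$.

**Step 1: Fields as inner products.** Index coordinates by pairs $(r,z)$ with $-R\le r<N$ and $z\in Z^L$. For $t\in I$, $0\le i\le R$ and $\omega\in\Omega$, define
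$$a_t(r,z)=\tfrac1t\,\mathbf 1[r<t,\ z_{t-r}=z],\qquad b_{i,\omega}(r,z)=\mathbf 1[r+i\ge0]\,\psi_\omega(A_{r+i},z).$$
Then
$$\langle a_t,b_{i,\omega}\rangle=\frac{t+i}{t}\,g_{t+i}(\omega),\qquad\|a_t\|^2\le\frac2{\varepsilon N},\qquad\|b_{i,\omega}\|^2\le C|Z|^LN.$$
Thus Lemma A.3 applies with $\gamma=\eta/8$ and an integer $d$ independent of both $N$ and $R$. For $N$ large compared with $R$, the inner product is within $\eta/8$ of $g_{t+i}(\omega)$.

**Step 2: The scales.** Let $M=\lceil d/\varepsilon\rceil$ and $R_1=1$. For $m\le M$, define
$$T_m=|\Sigma|\bigl(2|\Omega|(R_m+1)+1\bigr)^d,\qquad\Lambda_m=\lceil T_m/\varepsilon\rceil,\qquad R_{m+1}=R_m+\Lambda_m!.$$
Fix $R=R_{M+1}$. Apply Lemma A.3 to the sets $\mathcal V_m=\{b_{i,\omega}:i\le R_m,\ \omega\in\Omega\}$ for $m\le M+1$.

Suppose $t,t'\in I$ satisfy $x_t=x_{t'}$ and $w_{m+1}(a_t)=w_{m+1}(a_{t'})$. Then $g_{t+i}$ and $g_{t'+i}$ differ by at most $\eta/2$ for every $i\le R_{m+1}$. By (3), Lemma A.1 and induction on $i$,
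$$x_{t+i}=x_{t'+i}\qquad(0\le i\le R_{m+1}).\tag{4}$$

**Step 3: An approximate period.** By Lemma A.3(3) and averaging, there is $m\le M$ such that $w_{m+1}(a_t)=w_m(a_t)$ for all but $\varepsilon N$ times $t\in I$. Call these times *steady*. Their *types* $(x_t,w_m(a_t))$ take at most $T_m$ values.

Split $I$ into consecutive intervals of length $\Lambda_m$, the last possibly shorter. In each interval, discard the last steady time of each type. This discards at most $T_m(N/\Lambda_m+1)\le2\varepsilon N$ times.

Every remaining steady $t$ has a steady partner $t'$ of the same type with $0<t'-t<\Lambda_m$. The difference $t'-t$ divides $s:=\Lambda_m!$, and $s\le R_{m+1}$. Repeated use of (4) gives $x_t=x_{t+s}$. Counting also the times before $I$, we obtain
$$\#\{t\le N:x_t\ne x_{t+s}\}\le4\varepsilon N.$$

**Step 4: An exact period.** Since $4\varepsilon<1/2$, some $N'\in[N/2,N]$ satisfies $x_{N'}=x_{N'+s}$. This time is active, and
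$$s+4\varepsilon N\le5\varepsilon N\le\delta N'.$$
Lemma A.2, with $x'=x$, gives $x_t=x_{t+s}$ from $N'$ onward. The run cannot end, because its end token would also occur $s$ positions earlier.

We may take $N=O(n)$, and $s\le R$. This proves the theorem. ∎

### B.2 Linear Length Is Attained

Choose independent uniform signs $\kappa(r)$. Use one head with score $\kappa(t-j)$. Give prompt token $j\le n$ the value $\kappa(2n-j)$, and give a filler token the value $0$.

For fixed $n\le t<2n$, the products $\kappa(t-j)\kappa(2n-j)$, $j\le n$, are independent uniform signs. By Hoeffding's inequality and Borel–Cantelli, almost surely their sums are $o(n)$ uniformly in $t$, as is $\sum_{j\le n}\kappa(2n-j)$.

Since $e^\kappa=\cosh1+\kappa\sinh1$, the head output is $o(1)$ for $n\le t<2n$. At $t=2n$ it is at least $(\sinh1-o(1))/(2e)>0.2$. Give the filler logit $0.1$, the end token the head output, and all other tokens $-1$. For every large $n$, this gives a $0.05$-run of length $2n$.

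## Appendix C. Proofs of the Remaining Limitations

### C.1 Proof of Theorem 4.2

Given finitely many infinite $c$-runs, choose $N$ active in all of them. For each run and each orthogonal matrix $O$, put
$$S(\ell,q,O)=\frac1N\sum_{j\le N}\phi_\ell(q,OU^{N-j},h_j^{\ell-1}).$$
These functions are uniformly bounded and uniformly Lipschitz on a fixed compact domain. By Arzelà–Ascoli, for every $\varepsilon>0$ there is $K$, independent of $N$, such that among $K+1$ runs two satisfy $x_N=x'_N$ and $\|S-S'\|\le\varepsilon$.

Suppose these two agree on $[N,t]$. For $N\le j\le t$,
$$G_j(\ell,q)=\frac Nj\,S(\ell,q,U^{j-N})+\frac1j\sum_{N<i\le j}\phi_\ell(q,U^{j-i},h_i^{\ell-1}).$$
Let $e_\ell=\max_{N\le j\le t}|h_j^\ell-h_j'^{\,\ell}|$, so $e_0=0$. The layer-$\ell$ fields differ by at most $\varepsilon+Ce_{\ell-1}$. By (1), $e_\ell\le C(\varepsilon+e_{\ell-1})$.

Hence $\|G_t-G'_t\|\le C\varepsilon$, with $C$ independent of $t$. For small $\varepsilon$, Lemma A.1 extends the agreement to $t+1$. The two runs therefore have the same tail. ∎

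### C.2 Proof of Corollary 4.3

Suppose $\mathbb D$ is memorized under $E$ with confidence $c$, which we may take rational. We construct a total computable extension of $\mathbb D$.

Define a deterministic *simulation* that approximates every logit within $c/8$. It appends a token other than $\sigma_0$ if that token's approximate lead exceeds $3c/4$, and otherwise stops. The simulation reproduces every finite $c$-run. Every infinite simulation is a $(c/2)$-run.

In the relative case, simulate from $E(\xi)$ up to length $K|E(\xi)|$. Return the answer if the simulation has stopped and has one, and $0$ otherwise. By Theorem 4.1, this extends $\mathbb D$.

In the absolute case, Theorem 4.2 shows that infinite simulations have finitely many tails. Hard-code one prompt for each. Simulate from $E(\xi)$ alongside these representatives until one of the following happens.

- The simulation from $E(\xi)$ stops. Return its answer, or $0$ if it has none.
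- At a time $N$ past both prompts, it has the same last token as a representative and differs from it in at most $\delta N$ positions. Return $0$.

Here $\delta$ is a rational constant from Lemma A.2 for confidence $c/2$. An infinite simulation shares a tail with a representative, so the procedure always terminates. The second event is impossible for halting $\xi$, since Lemma A.2 would make its run infinite. We again obtain a total computable extension, a contradiction. ∎

### C.3 Proof of Theorem 4.4

Let $N=\lceil n/\delta\rceil$. For $j\le N$, $z\in Z^L$ and $n\le t\le N$, put
$$a(j,z)=\mathbf 1[z_j=z],\qquad b_{t,\omega}(j,z)=\tfrac1t\,\mathbf 1[j\le t]\,\psi_\omega(A_{t-j},z),$$
with $a(j,z)=0$ beyond the end of the run. At active times $t\le N$ we have $\langle a,b_{t,\omega}\rangle=g_t(\omega)$. Also $\|a\|^2\le N$ and $\|b_{t,\omega}\|^2\le C|Z|^L/n$.

Apply Lemma A.3 with $\gamma=\eta/4$ and $\mathcal V_1$ the set of all $b_{t,\omega}$. The integer $d$ is independent of $n$, so the pair $(x_n,w_1(a))$ takes at most $(2n)^K$ values.

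By (3) and Lemma A.1, two runs with the same pair agree from time $n$ until they end together or reach $N$. In the latter case they differ in at most $n\le\delta N$ positions, and Lemma A.2 applies. Thus the pair determines the continuation.

For the identity function, the $2^n$ inputs of length $n$ need distinct continuations. If all their prompts have length at most $\Lambda$, then $2^n\le\Lambda(2\Lambda)^K$. ∎

## Appendix D. Turing Completeness of Mixed Transformers

We prove Theorem 5.1.

### D.1 A Sweeping Machine

Let $\Gamma=\Sigma_2\times\{0,1\}$, where the second component marks the head. A *register* is a stack holding a word over $\Gamma$. Registers are numbered. Even registers have their top at the right end, and odd registers at the left end. The top of an empty register is an unmarked blank.

*Sweep $m$* starts with $m$ tape cells in register $m-1$, the *source*. Register $m$, the *target*, starts empty. The sweep has $m+1$ *rounds*. Each round reads the source's top, pops it if present, and pushes one cell on the target. The tape is thus copied and extended by one blank, in a direction that alternates with $m$.

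A finite control holds the state of $\mathbb T$ and a carry bit. At the marked cell, it performs the pending transition if the head stays still or moves in the direction of the sweep. In the latter case, the carry bit puts the mark on the next cell, which exists because of the added blank. All other copying leaves cells unchanged. Until $\mathbb T$ halts, any two consecutive sweeps perform at least one transition.

Put $k_m=m(m+1)/2$. Number the rounds of sweep $m$ by $k_m+1,\dots,k_{m+1}$. In its last round, the empty source is discarded and the empty register $m+1$ is created. Register $m$ is therefore *alive* after the rounds
$$k_m\le k\le k_{m+2}-1=k_m+2m+2,$$
and it never holds more than $m+1$ cells. After each round $k\ge3$, exactly two registers are alive, one of each parity, and both have positive index.

### D.2 Storing a Register

Fix an integer $\mu\ge4$ with $2^\mu\ge|\Gamma|$. For $m\ge1$, put
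$$D_m=2^{\mu(m+2)}\ge2^{12},\qquad P_m=D_m-1.$$
Identify the words of length at most $m+1$ with distinct residues modulo $P_m$, in length-lexicographic order.

Let $\zeta$ be a computably chosen generator of $\mathbb F_{D_m}^{\times}$. Set $\chi_m(i)=(-1)^{\operatorname{Tr}(\zeta^i)}$, with the trace taken to $\mathbb F_2$. A nontrivial additive character sums to $-1$ over the nonzero field elements. Hence
$$\sum_{i\bmod P_m}\chi_m(i)=-1,\qquad\sum_{i\bmod P_m}\chi_m(i-a)\chi_m(i-a')=-1\quad(a\not\equiv a').\tag{5}$$

Let $\rho=2^{33\mu}$ and $N_k=\rho^k$. Round $k$ writes the block of positions $J_k=(N_k,2N_k]$, so its *times* are $N_k\le t<2N_k$. Positions outside the blocks are idle. For a register $m$ alive after round $k$, define
$$\lambda_{m,k}=D_m^{2(k-k_m)+1},\qquad Y_{m,k}(a,j)=\chi_m\bigl(\lfloor j/\lambda_{m,k}\rfloor-a\bigr).$$
A *chip* is a maximal interval on which $\lfloor j/\lambda_{m,k}\rfloor$ is constant. For $m\ge1$ we have $33k_m\ge(m+2)(4m+7)$. Throughout the register's life, it follows that
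$$P_m\lambda_{m,k}\le D_m^{4m+6}\le N_k/D_m.\tag{6}$$

A *work token* consists of a control state, a cell $\tau\in\Gamma$, two signs $y_0,y_1$, and a colour. The colour will be the parity of $k$ on $J_k$, and "idle" elsewhere. The vocabulary consists of the work tokens, $\Sigma_2$ and $\sigma_T$.

**Definition D.1.** Block $J_k$ *stores $a$ in register $m$* if its colours are correct and
$$y_{m\bmod2}(j)=Y_{m,k}(a,j)$$
for all but at most $N_k/400$ positions $j\in J_k$.

For input $\xi$, let $m=|\xi|+2$ and $k=k_m$. The prompt $E(\xi)$ has length $2N_k+1$. Its block $J_k$ stores, without errors, the empty word in register $m$ and the initial tape in register $m-1$. That tape is $\xi$ followed by two blanks, with its first cell marked. All other prompt positions are coloured idle. Every prompt token has the initial control state, and unspecified components have fixed default values.

### D.3 The Relative Encoding

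For each $k\ge3$ and each register $m$ alive after round $k$, set
$$\kappa_{m\bmod2}(r)=\chi_m\bigl(\lfloor-r/\lambda_{m,k}\rfloor\bigr)\qquad\text{for }(\rho-2)N_k\le r<2\rho N_k.$$
These ranges are disjoint for different $k$. Set all remaining values to $1$, and let
$$A_r=\operatorname{diag}(\kappa_0(r),\kappa_1(r),0,\dots,0).$$

Embed each token as its one-hot vector together with a constant coordinate. For $\nu,\pi\in\{0,1\}$, head $(\nu,\pi)$ uses the constant coordinate to obtain the score $\kappa_\nu(t-j)$. Its value is $y_\nu$ on work tokens of colour $\pi$, and $0$ on all other tokens. The four heads write to separate coordinates.

A time $t$ of round $k+1$ is a *tick* of register $m$, with *candidate* $a'$, if $t=i\lambda_{m,k}$ and $i\bmod P_m$ represents the word $a'$. Any $P_m\lambda_{m,k}$ consecutive times of the round contain a tick for every word.

**Lemma D.2.** *Suppose $J_k$ stores $a$ in register $m$, and every other visible work token is idle or correctly coloured. At a tick of this register in round $k+1$ with candidate $a'$, head $(m\bmod2,\ k\bmod2)$ outputs at least $0.2/\rho$ if $a'=a$, and at most $0.1/\rho$ otherwise.*

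*Proof.* Write $v_j$ for the head's values and $\kappa_j$ for its scores. For $j\in J_k$, the distance $t-j$ lies in the range assigned to $k$, so $\kappa_j=Y_{m,k}(a',j)$.

Apply (5) to the complete periods in $J_k$. By (6), the incomplete period has at most $N_k/D_m$ positions. Outside $J_k$, at most $2N_k/\rho^2$ visible positions have a nonzero value. Since
$$\frac1{P_m}+\frac1{D_m}+\frac2{400}+\frac2{\rho^2}<\frac1{100},$$
we obtain
$$\Bigl|\sum_jv_j\Bigr|\le\frac{N_k}{100},\qquad\Bigl|\sum_j\kappa_jv_j-N_k\mathbf 1[a'=a]\Bigr|\le\frac{N_k}{100}.$$

As $e^{\kappa_j}=\cosh1+\kappa_j\sinh1$, the softmax numerator is within $eN_k/100$ of $N_k\sinh(1)\,\mathbf 1[a'=a]$. The denominator lies between $\rho N_k/e$ and $2e\rho N_k$. The lemma follows from
$$\frac{\sinh1-e/100}{2e}>0.2,\qquad\frac{e^2}{100}<0.1.\qquad∎$$

Call a tick a *match* if the relevant head outputs at least $0.2/\rho$.

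### D.4 The Absolute Encoding and the Next-Token Rule

Let $p_t$ be the one-hot vector, in separate coordinates, of a label with the following components.

- The colour of position $t+1$.
- Whether $t$ is a time of some round $k$, or is its closing time $2N_k$. In either case, the parity of the sweep and whether this is its first or last round.
- In round $k+1$, whether $t$ is a tick of each register $m$ alive after round $k$. If so, the candidate's top cell and the signs $Y_{m,k+1}(a'',t+1)$, where $a''$ ranges over the results of popping the candidate or pushing each cell of $\Gamma$ on it.
- In a round $k+1$ that creates register $m$, the sign $Y_{m,k+1}(\text{empty},t+1)$.
- A letter to print. In the first round of a sweep, the times immediately after each source tick spell its candidate, without blanks and marks, followed by $\sigma_0$.

Undefined components have fixed default values. The spellings do not overlap, because ticks of register $m$ are at least $D_m>m+2$ apart. There are finitely many labels. The label sequence is computable and depends only on the tape alphabet.

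After $\sigma_T$ or a token of $\Sigma_2$, the next token is the label's letter. After a work token, the next token takes its colour from the label and copies the other components, except as follows.

1. At a source match, set $\tau$ to the candidate's top, and set the source's sign to the label's sign for popping.
2. At a target match, set the target's sign to the label's sign for pushing the cell that the control writes on reading the current $\tau$.
3. Throughout the last round of a sweep, override the source's sign by the label's sign for the new empty register.
4. At a closing time, update the control on reading $\tau$.
5. At a source match in the first round of a sweep, if $\mathbb T$ has halted, output $\sigma_T$ instead.

This rule depends only on the current token, the label and the four head outputs in $[-1,1]$. Consider the compact set of such triples in which the outputs relevant to the current ticks avoid $(0.1/\rho,0.2/\rho)$. The rule is locally constant on this set.

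One-hidden-layer ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). Choose such a network, with rational weights, that approximates three times the one-hot vector of the next token within $1/2$ in each coordinate. Write its output to fresh coordinates, read these as logits, and pad the width as needed. The prescribed token then leads by at least $2$.

### D.5 Correctness and Length

We prove the following by induction, until printing starts: block $J_k$ stores the correct contents of both live registers, and position $2N_k+1$ has the correct control state. The prompt gives the base case.

Consider round $k+1$. The idle steps have preserved the control state. By Lemma D.2, matches occur exactly at the ticks whose candidate is the stored word. The network therefore follows the rule throughout the round.

By (6), the first source match occurs within $N_k/2^{12}$ steps. From then on, $\tau$ is the correct top cell.

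Let $m$ be a register that survives the round, with new content $a''$. Once $\tau$ is correct, every match of this register at time $t$ writes $Y_{m,k+1}(a'',t+1)$. That sign is copied until the next match, and matches are $P_m\lambda_{m,k}$ apart. A sign can therefore be wrong only

- in the first $2N_k/2^{12}$ positions of the block, or
- in the first $P_m\lambda_{m,k}$ positions of a new chip.

New chips have length $D_m^2\lambda_{m,k}$. By (6), the number of wrong signs is at most
$$\frac{2N_k}{2^{12}}+\frac{N_{k+1}}{D_m}+P_m\lambda_{m,k}\le\frac{4N_{k+1}}{2^{12}}<\frac{N_{k+1}}{400}.$$
A newly created register is written without errors by rule 3. Rule 4 updates the control correctly. This completes the induction.

If $\mathbb T$ does not halt, rule 5 never applies, and the run is an infinite $1$-run.

If $\mathbb T$ halts, some sweep of index at most $m_*=|\xi|+2t_{\mathbb T}(\xi)+2$ begins in the halting state. Its source holds the final tape. At the first source match, the transformer writes $\sigma_T$, and the following labels make it write $\mathbb T(\xi)$ and stop. By (6), printing finishes within that round. The run is a $1$-run of length at most
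$$2\rho^{\,k_{m_*}+1}=2^{O((|\xi|+t_{\mathbb T}(\xi)+1)^2)}.\qquad∎$$
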